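\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Inner}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{\Large\bf The Bargmann invariant of three Haar-random states:\\
a short proof of the elliptic density for qubits,\\ and its extension to higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L.~Zhang expressed the density of the Bargmann invariant of three independent Haar-random pure qubit
states through a complete elliptic integral, by averaging numerical shadows over a family of ellipses.
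We give a shorter proof, based on the sum and product of two uniform variables and on polar coordinates.
Given the product of two of the overlaps, the law of the invariant is rotationally symmetric about that
product. The joint density is then the inverse square root of a cubic, from which both the support and
the Legendre form follow directly. The same computation applies to three Haar-random pure states in any
fixed dimension $d\geqslant3$. There the density grows like $\log^2(1/|z|)$ at the origin and vanishes like
$(1+2\Re z-3|z|^{2/3})^{d-2}$ at the boundary of its support, with explicit constants.
\end{abstract}

%===================================================%
\section{Introduction}\label{sect:intro}
%===================================================%

The Bargmann invariant of three unit vectors $\psi_1,\psi_2,\psi_3\in\bbC^d$ is the number
\[
\Delta_3=\Inner{\psi_1}{\psi_2}\Inner{\psi_2}{\psi_3}\Inner{\psi_3}{\psi_1}.
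\]
It goes back to \cite{Bargmann}. It depends neither on the phases of the vectors nor on the choice of
orthonormal basis, and it serves as a witness of imaginarity \cite{Fernandes}. Throughout, the vectors are
independent and Haar distributed, $d\geqslant2$, and for a point $z=x+\ii y$ we write
\[
t=1+2x,\qquad q=|z|^2 .
\]
The possible values of $\Delta_3$ were found in \cite{Fernandes}. They form the set
\[
\cB_3=\{z:-\tfrac18\leqslant x\leqslant1,\ 27q\leqslant t^3\}.
\]
The identity $t^3-27q=(1-x)^2(1+8x)-27y^2$ shows that $\cB_3$ is the closure of its interior, which is
$\cB_3^\circ=\{z:q<1,\ 27q<t^3\}$.

Zhang \cite{Zhang} computed the laws of several random inner products. That paper designates no single
main theorem, but it singles out its section on Bargmann invariants as the most novel, and the first
contribution it lists there is the exact density of $\Delta_3$ for qubits \cite[Theorem~6.3]{Zhang}. We take
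this as its main theorem and prove it in full, using no result of \cite{Zhang}.

\subsection{Main results}

Let $f_d$ denote the density of $\Delta_3$ with respect to $\dif x\,\dif y$.
\begin{enumerate}
\item \emph{Qubits} (Sections~\ref{sect:mechanism} and~\ref{sect:qubits}). For $d=2$ we prove the elliptic
formula for $f_2$ and identify the support (Theorem~\ref{th:qubit}). The proof consists of one change of
variables (Lemma~\ref{lem:disk}) and one integral (Lemma~\ref{lem:cubic}).
\item \emph{Higher dimensions} (Section~\ref{sect:higher}). We rewrite $f_2$ in hypergeometric form
(Proposition~\ref{prop:hyper}) and express $f_d$, for $d\geqslant3$, as a single integral of the same function
(Theorem~\ref{th:higher}). For each fixed $d$ this gives the behaviour of $f_d$ at the origin and at every
boundary point (Corollary~\ref{cor:local}). The case $d\geqslant3$ is posed as an open problem in
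\cite[Section~7]{Zhang}. None of this is needed for Theorem~\ref{th:qubit}.
\end{enumerate}

\subsection{Relation to previous work}

We know of two earlier derivations of Theorem~\ref{th:qubit}, both in \cite{Zhang}. The first
(Sections~6.1--6.2 there) fixes $\psi_1$ and $\psi_2$. It uses the description of the numerical range of a
rank-one matrix as an ellipse, and the density of the numerical shadow on that ellipse \cite{Shadows}. It
then finds the union of the ellipses, averages over them, and reduces the resulting quartic integral to
Legendre form. The second (Sections~6.8--6.9 there) obtains the same conditional density from a Markov chain
by a delta-function calculation, and ends with the same ellipses and the same quartic.

The simplification here comes from conditioning on a different variable, the \emph{product} $P$ of the two
overlaps at $\psi_1$. Numerical ranges, shadows and ellipses then play no role, and the integral appears in
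cubic form from the start (Table~\ref{tab:compare}). Our starting coordinates \eqref{eq:rep} are standard.
For qubits they also occur in the moment computation of \cite[Theorem~6.7]{Zhang} and underlie the second
derivation above.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.9cm}p{5.9cm}p{5.9cm}}
\hline
Step & Proof in \cite{Zhang} & Proof here\\
\hline
Conditioning & on $\psi_1$ and $\psi_2$ & on the number $P$\\
Conditional law & elliptical numerical range and the density of its shadow & polar coordinates about $P$, with a constant Jacobian\\
Support & union of a family of ellipses & minimum of $q/p+2\sqrt p$ over $p$\\
Legendre form & quartic radicand; substitution fractional linear in $\sin^2\varphi$ & cubic radicand; substitution linear in $\sin^2\varphi$\\
\hline
\end{tabular}
\caption{The steps of the two proofs of Theorem~\ref{th:qubit}.}\label{tab:compare}
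\end{table}

Several other ingredients have precedents. The minimization that gives the support is the
arithmetic--geometric mean inequality, which Li and Tan \cite{LiTan} used to describe $\cB_3$. Finch
\cite{Finch} met the same elliptic integral, in quartic form, as the density of the squared area of a
broken-stick triangle. A related elliptic integral is the period of the flow generated by a triple product
of vectors \cite{BianchiHaggard}. The link between ${}_2F_1(\frac13,\frac23;1;\cdot)$ and elliptic integrals
belongs to Ramanujan's theory of signature three \cite{BBG}, so Proposition~\ref{prop:hyper} is not new as an
identity between special functions. We prove it by matching moments, a method used for the Jarlskog invariant
in \cite{DunklZ}. The weight in Theorem~\ref{th:higher} is the power of the Gram determinant familiar from the
complex Wishart law \cite{Goodman}.

Section~\ref{sect:mechanism} finds the joint law of $P$ and $\Delta_3$, and Section~\ref{sect:qubits}
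integrates out $P$. Section~\ref{sect:higher} contains the extensions, and Section~\ref{sect:conclusion} a
question that remains open.

%===================================================%
\section{The ensemble and the disk mechanism}\label{sect:mechanism}
%===================================================%

\subsection{Haar-random triples}

By unitary invariance we may take $\psi_1=e_1$. A Haar vector is a normalized standard complex Gaussian
vector. Hence, up to phases,
\[
\psi_2=\sqrt V\,e_1+\sqrt{1-V}\,\phi_2,\qquad \psi_3=\sqrt W\,e_1+\sqrt{1-W}\,\phi_3,
\]
where $V,W$ have the density $(d-1)(1-v)^{d-2}$ on $(0,1)$, the unit vectors $\phi_2,\phi_3$ are Haar
distributed in $e_1^\perp$, and all four are independent. Put $P=VW$, $S=V+W$ and
$\omega=\Inner{\phi_2}{\phi_3}$. Multiplying the three inner products gives
\begin{equation}\label{eq:rep}
\Delta_3=P+\sqrt{P(1+P-S)}\;\omega .
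\end{equation}
For $d=2$, the variables $V,W$ are uniform on $(0,1)$, and $\omega=e^{\ii\Theta}$ with $\Theta$ uniform on
$[0,2\pi)$.

\subsection{The disk mechanism}

\begin{lem}\label{lem:disk}
For $d=2$, the pair $(P,\Delta_3)$ has the density
\[
\frac{2}{\pi\sqrt{(tp-q)^2-4p^3}}\qquad\text{on the set}\quad
\Big\{(p,z):0<p<1,\ \frac qp+2\sqrt p<t\Big\}.
\]
\end{lem}

\begin{proof}
Off the diagonal, the map $(v,w)\mapsto(p,s)=(vw,v+w)$ is two-to-one with Jacobian $|v-w|=\sqrt{s^2-4p}$.
So $(P,S)$ has the density $2/\sqrt{s^2-4p}$ on $0<p<1$, $2\sqrt p<s<1+p$.

For fixed $p$, the formula $z=p+\sqrt{p(1+p-s)}\,e^{\ii\theta}$, with $s<1+p$, defines polar coordinates on
$\bbC\setminus\{p\}$, in which
\begin{equation}\label{eq:polar}
\dif x\,\dif y=\frac p2\,\dif s\,\dif\theta,\qquad s=1+p-\frac{|z-p|^2}{p}=t-\frac qp .
\end{equation}
By \eqref{eq:rep}, the density of $(P,\Delta_3)$ is therefore
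$\frac1{2\pi}\cdot\frac2p\cdot\frac2{\sqrt{s^2-4p}}$ where $s>2\sqrt p$, and zero elsewhere. Insert
$s=t-q/p$.
\end{proof}

For fixed $p$, the set in the lemma is the disk $|z-p|<\sqrt p\,(1-\sqrt p)$.

%===================================================%
\section{Three qubit states: support and exact density}\label{sect:qubits}
%===================================================%

It remains to integrate over $p$. For real numbers $t$ and $q>0$, put
\[
g(p)=\frac qp+2\sqrt p,\qquad D(p)=(tp-q)^2-4p^3,\qquad I=\{p>0:g(p)<t\},
\]
and
\begin{equation}\label{eq:h}
h(t,q)=\frac2\pi\int_I\frac{\dif p}{\sqrt{D(p)}} .
\end{equation}
We state the answer in the notation of \cite{Zhang}. If $27q<t^3$, the cubic $C(u)=u(u-t)^2-4q$ satisfies
$C(0)=C(t)<0<C(t/3)$, so it has roots $0<\alpha<t/3<\beta<t<\gamma$. Set
\[
\kappa^2=\frac{\gamma(\beta-\alpha)}{\beta(\gamma-\alpha)},\qquad
K(\kappa)=\int_0^{\pi/2}\frac{\dif\varphi}{\sqrt{1-\kappa^2\sin^2\varphi}} .
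\]

\begin{lem}\label{lem:cubic}
Let $q>0$. If $27q\geqslant t^3$, then $I$ is empty. If $27q<t^3$, then $I=(q/\beta,q/\alpha)$, this interval
contains $q^{2/3}$, and
\[
h(t,q)=\frac{4K(\kappa)}{\pi\sqrt{\beta(\gamma-\alpha)}} .
\]
\end{lem}

\begin{proof}
The function $g$ decreases from $+\infty$ to its minimum $3q^{1/3}$ at $p=q^{2/3}$, and then increases to
$+\infty$. So $I$ is empty unless $27q<t^3$. In that case it is an interval around $q^{2/3}$, whose endpoints
solve $g=t$ and hence $D=0$. Since $D(q/u)=q^2u^{-3}C(u)$ and $\alpha\beta\gamma=4q$, the roots of $D$ are
\[
p_1=\frac q\alpha=\frac{\beta\gamma}4\quad>\quad p_2=\frac q\beta=\frac{\alpha\gamma}4\quad>\quad
p_3=\frac q\gamma=\frac{\alpha\beta}4 .
\]
As $g(p_3)>\gamma>t$, we have $I=(p_2,p_1)$. Now $D(p)=4(p_1-p)(p-p_2)(p-p_3)$, and the substitution
$p=p_1-(p_1-p_2)\sin^2\varphi$ gives
\[
h(t,q)=\frac2\pi\int_0^{\pi/2}\frac{\dif\varphi}{\sqrt{p-p_3}}
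=\frac4\pi\int_0^{\pi/2}\frac{\dif\varphi}{\sqrt{\beta(\gamma-\alpha)-\gamma(\beta-\alpha)\sin^2\varphi}} .
\qedhere
\]
\end{proof}

\begin{thrm}[{\cite[Theorem~6.3]{Zhang}}]\label{th:qubit}
Let $d=2$. The law of $\Delta_3$ is absolutely continuous with support $\cB_3$, and its density at
$z\in\cB_3^\circ\setminus\{0\}$ is
\begin{equation}\label{eq:main}
f_2(z)=\frac{4K(\kappa)}{\pi\sqrt{\beta(\gamma-\alpha)}}
=\frac1\pi\int_{\{0<u<1:\ F_x(u)>y^2\}}\frac{\dif u}{\sqrt u\,\sqrt{F_x(u)-y^2}},
\end{equation}
where $F_x(u)=\frac14(1-u)\big(u(1-u+4x)-4x^2\big)$.
\end{thrm}

\begin{proof}
By Lemma~\ref{lem:disk}, $\Delta_3$ has the density $\frac2\pi\int_{I\cap(0,1)}D(p)^{-1/2}\,\dif p$. Since
$|\Delta_3|\leqslant1$, it suffices to consider $0<q<1$. If the interval $I$ is not empty, it contains
$q^{2/3}<1$. It does not contain $1$, because $g(1)=t+|z-1|^2$. Hence
\begin{equation}\label{eq:automatic}
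I\subset(0,1),
\end{equation}
and $f_2(z)=h(t,q)$. Lemma~\ref{lem:cubic} now gives the support and the first formula.

The second formula is \eqref{eq:h} in the variable $u=q/p$, namely
$\frac2\pi\int_\alpha^\beta(uC(u))^{-1/2}\,\dif u$. Indeed $C(u)=4(F_x(u)-y^2)$, and the ranges of integration
agree because $t/3<1$ and $C(1)=-4y^2\leqslant0$ force $\beta\leqslant1\leqslant\gamma$.
\end{proof}

%===================================================%
\section{Higher dimensions and local behaviour}\label{sect:higher}
%===================================================%

\subsection{The density without roots}

For qubits the third overlap is $|\Inner{\psi_2}{\psi_3}|^2=|\Delta_3|^2/P$. Thus \eqref{eq:polar} says that
the three overlaps have sum $t$ and product $q$. This suggests reading $h(t,\cdot)$, up to normalization, as
the density of the product of the three pieces of a randomly broken stick of length $t$. Write
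\[
\Phi(\lambda)={}_2F_1\big(\tfrac13,\tfrac23;1;1-\lambda\big)
=\sum_{k\geqslant0}\frac{(\frac13)_k(\frac23)_k}{(k!)^2}(1-\lambda)^k,\qquad0<\lambda\leqslant1,
\]
where $(a)_k$ is the rising factorial. We use three classical facts
\cite[(15.4.20), (5.5.6), (15.8.10)]{DLMF}:
\begin{gather}
{}_2F_1\big(\tfrac13,\tfrac23;c;1\big)=\frac{\Gamma(c)\Gamma(c-1)}{\Gamma(c-\frac13)\Gamma(c-\frac23)}
\qquad(c>1),\label{eq:gauss}\\
\Gamma(a)\Gamma(a+\tfrac13)\Gamma(a+\tfrac23)=2\pi\sqrt3\;27^{-a}\,\Gamma(3a)\qquad(a>0),\label{eq:triple}\\
\Phi(\lambda)=\frac{\sqrt3}{2\pi}\log\frac{27}\lambda+o(1)\qquad(\lambda\downarrow0).\label{eq:log}
\end{gather}

\begin{prop}\label{prop:hyper}
For $0<27q<t^3$,
\[
h(t,q)=\frac{2\sqrt3}{t}\,\Phi\Big(\frac{27q}{t^3}\Big).
\]
In particular, the right-hand side equals $f_2(z)$ on $\cB_3^\circ\setminus\{0\}$.
\end{prop}

\begin{proof}
Fix $t>0$ and let $T$ be the triangle $v,w>0$, $v+w<t$. Off the diagonal, the map
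$(v,w)\mapsto(p,q)=(vw,\,vw(t-v-w))$ takes $T$ two-to-one onto $\{p,q>0:q/p+2\sqrt p<t\}$, with Jacobian
$p|v-w|=\sqrt{D(p)}$. Hence, for every integer $n\geqslant0$, Dirichlet's integral gives
\[
\int_0^{t^3/27}q^nh(t,q)\,\dif q=\frac1\pi\iint_T\big(vw(t-v-w)\big)^n\,\dif v\,\dif w
=\frac{t^{3n+2}\,(n!)^3}{\pi\,(3n+2)!}.
\]
Integrating the positive series for $\Phi$ term by term, and using \eqref{eq:gauss} and \eqref{eq:triple},
\[
\int_0^1\lambda^n\Phi(\lambda)\,\dif\lambda=\frac{{}_2F_1(\frac13,\frac23;n+2;1)}{n+1}
=\frac{(n!)^2}{\Gamma(n+\frac43)\Gamma(n+\frac53)}=\frac{27^{n+1}(n!)^3}{2\pi\sqrt3\,(3n+2)!}.
\]
Putting $\lambda=27q/t^3$, we see that the two sides of the asserted identity have the same moments on a
bounded interval. They therefore agree almost everywhere. Both are continuous in $q$, the left side by
Lemma~\ref{lem:cubic}, so they agree everywhere.
\end{proof}

\subsection{The density in every dimension}

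\begin{thrm}\label{th:higher}
Let $d\geqslant3$. The law of $\Delta_3$ is absolutely continuous with support $\cB_3$. For
$z\in\cB_3^\circ\setminus\{0\}$, with $t_*=3|z|^{2/3}$, its density is
\begin{equation}\label{eq:higher}
f_d(z)=2\sqrt3\,(d-1)^2(d-2)\int_{t_*}^{t}(t-\sigma)^{d-3}\,
\Phi\Big(\frac{t_*^3}{\sigma^3}\Big)\frac{\dif\sigma}{\sigma}.
\end{equation}
\end{thrm}

\begin{proof}
On the same set as before, $(P,S)$ now has the density $2(d-1)^2(1+p-s)^{d-2}/\sqrt{s^2-4p}$. The variable
$\omega$ is distributed as a coordinate of a Haar vector in $\bbC^{d-1}$, so it has the density
$\frac{d-2}\pi(1-|\omega|^2)^{d-3}$ on the unit disk. By \eqref{eq:rep} and the identity
\[
p(1+p-s)-|z-p|^2=p\,(t-s-q/p),
\]
the triple $(P,S,\Delta_3)$ has the density
\[
\frac{2(d-1)^2(d-2)}{\pi}\,\frac{(t-s-q/p)^{d-3}}{p\sqrt{s^2-4p}}\qquad\text{on}\quad
0<p<1,\quad2\sqrt p<s<t-\frac qp .
\]
The condition $s<1+p$ has been omitted because the same identity implies it. Again it suffices to take
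$0<q<1$, and then \eqref{eq:automatic} allows us to omit $p<1$. In the variable $\sigma=s+q/p$, the region
is $g(p)<\sigma<t$ and $p\sqrt{s^2-4p}=\sqrt{(\sigma p-q)^2-4p^3}$. The region is empty if $t\leqslant t_*$.
Otherwise, integrating first over $p$ gives
\[
f_d(z)=(d-1)^2(d-2)\int_{t_*}^t(t-\sigma)^{d-3}h(\sigma,q)\,\dif\sigma>0 .
\]
This identifies the support, and Proposition~\ref{prop:hyper} gives \eqref{eq:higher}.
\end{proof}

\subsection{The origin and the boundary}

From now on $f_d$ is the version of the density given by \eqref{eq:main} or \eqref{eq:higher}.

\begin{cor}\label{cor:local}
Fix $d\geqslant2$.
\begin{enumerate}
\item[(i)] As $z\to0$,
\[
f_d(z)=\begin{cases}
\dfrac6\pi\log\dfrac1{|z|}+o(1),&d=2,\\[10pt]
\dfrac{2(d-1)^2(d-2)}\pi\log^2\dfrac1{|z|}+O\Big(\log\dfrac1{|z|}\Big),&d\geqslant3.
\end{cases}
\]
\item[(ii)] As $z$ tends within $\cB_3^\circ$ to any boundary point $z_0$ of $\cB_3$,
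\[
f_d(z)\sim\frac{2\sqrt3\,(d-1)^2}{1+2\Re z_0}\,\big(1+2\Re z-3|z|^{2/3}\big)^{d-2}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
(i) Here $t=1+O(|z|)$. Proposition~\ref{prop:hyper} and \eqref{eq:log} give
$f_2(z)=\frac3{\pi t}\log(t^3/q)+o(1)$, which settles $d=2$. For $d\geqslant3$, \eqref{eq:log} and the
continuity of $\Phi$ on $(0,1]$ show that, uniformly for $t_*<\sigma<t$,
\[
2\sqrt3\,\Phi\Big(\frac{t_*^3}{\sigma^3}\Big)=\frac9\pi\log\frac\sigma{t_*}+O(1).
\]
Also $(t-\sigma)^{d-3}=t^{d-3}+O(\sigma)$. Thus \eqref{eq:higher} equals
$(d-1)^2(d-2)\frac9{2\pi}t^{d-3}L^2+O(L)$, where $L=\log(t/t_*)=\frac23\log\frac1{|z|}+O(1)$.

(ii) Both $t$ and $t_*$ tend to $1+2\Re z_0\geqslant\frac34$. Since $\Phi(1)=1$, the factor
$\Phi(t_*^3/\sigma^3)/\sigma$ tends to $1/(1+2\Re z_0)$ uniformly for $t_*\leqslant\sigma\leqslant t$. For $d=2$
apply Proposition~\ref{prop:hyper}. For $d\geqslant3$ use \eqref{eq:higher} and
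$(d-2)\int_{t_*}^t(t-\sigma)^{d-3}\,\dif\sigma=(t-t_*)^{d-2}$.
\end{proof}

For $d=2$ this recovers \cite[Proposition~6.4]{Zhang}, and it also covers the boundary points $-\frac18$ and
$1$, which are excluded there.

%===================================================%
\section{Concluding remarks}\label{sect:conclusion}
%===================================================%

The elliptic integral in Theorem~\ref{th:qubit} comes from the discriminant $s^2-4p$ of two uniform overlaps.
Once their product $p$ and the invariant $z$ are known, their sum is $s=t-q/p$, and clearing denominators
turns the discriminant into the cubic $D$. In higher dimensions the equality $s=t-q/p$ relaxes to an
inequality, which accounts for the one additional integration in \eqref{eq:higher}.

Our argument is limited to three states. For longer cycles, \cite[Theorem~6.11]{Zhang} represents the density
by an iterated integral. We do not know whether a suitable choice of conditioning variables reduces that
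integral to a closed form.

\end{document}
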